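\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\K{\mathbf{K}}
\def\B{\mathbf{B}}
\def\TV{\mathrm{TV}}
\def\tr{\operatorname{tr}}
\def\poly{\operatorname{poly}}
\def\lev{\operatorname{lev}}
\def\Re{\operatorname{Re}}
\def\tmix{t_{\mathrm{mix}}}
\def\Jall{J_{\mathrm{all}}}
\def\kloc{\kappa_{\mathrm{loc}}}
\newcommand{\spara}[1]{\paragraph{#1}}

\title{Random Lags: Learning Continuous-Time Markov Chain\\ Mixtures at All Time Scales at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous-time Markov chains (CTMCs) are usually observed through snapshots, each of which has a cost. Existing methods for learning a mixture of CTMCs from snapshots fix a lag $\tau$ between them. A short lag wastes snapshots on slow transitions and a long lag misses fast ones, so the known guarantees grow polynomially with the spread $\Lambda$ of the time scales.

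We show that random lags remove this obstacle. We give an explicit lag distribution whose single transition matrix stably determines the transition matrices at \emph{every} lag. No reversibility, spectral gap or diagonalizability is needed. Any learner for discrete-time mixtures therefore yields a learner for continuous-time mixtures. In particular, mixtures of $L$ chains are learnable from $4L$ snapshots per trail without separation or rank conditions, and the number of trails depends on $\Lambda$ only through $\log\log\Lambda$. For long trails on $n$ states, with balanced weights and stationary distributions, we learn all chains at all lags to error $\epsilon$ in polynomial time from $\tilde O(Ln^2/\epsilon^2+L\poly(n)\log\log\Lambda)$ snapshots. The first term is optimal up to logarithms, and the dependence on $\Lambda$ is optimal. In contrast, non-adaptive schedules need $\Omega(\log\Lambda)$ snapshots and regular grids need $\Omega(\Lambda/\log\Lambda)$.
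\end{abstract}

\section{Introduction}
\label{sec:intro}

Continuous-time Markov chains describe molecular conformations, disease stages, credit ratings and user behavior. In many of these applications some transitions are orders of magnitude faster than others. Heterogeneous populations widen this range further, since different groups move at different speeds~\cite{frydman}.

Formally, a mixture $\K=(K^1,\dots,K^L)$ consists of $L$ rate matrices on the state space $[n]$, together with starting probabilities $s^\ell_y$ that sum to one over all $\ell$ and $y$. A trail $(x_t)_{t\ge0}$ draws $(\ell,y)$ with probability $s^\ell_y$, starts at $y$ and evolves under $K^\ell$. The learner sees the state at finitely many times and never sees $\ell$.

Spaeh and Tsourakakis~\cite{markovletics} proposed a three-stage framework for this problem: observe each trail at a regular lag $\tau$, unmix the resulting discrete-time chains, and recover the continuous-time chains. They identify the variation among the rates as the main new difficulty, and they raise the problem of choosing observation times when observations are costly. Let $\kappa=K_{\max}/K_{\min}$ be the ratio of the largest to the smallest exit rate. Even with known labels, their recovery guarantee uses on the order of $\kappa^2\epsilon^{-3}(n+\kappa^2/\epsilon)\log(Ln)$ transitions per state. With unknown labels, their last stage is a likelihood heuristic.

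Some features of a rate matrix are expensive under any schedule. If a slow state jumps into a rapidly mixing group of states, snapshots almost never reveal where it entered (Theorem~\ref{thm:lower}(e)). For the same reason, such features hardly affect predictions of future states. Those predictions are governed by the transition matrices $e^{tK^\ell}$, and we ask:
\begin{quote}
How many snapshots, taken at which times, are needed to learn the transition matrices of every chain in a mixture at all lags simultaneously?
\end{quote}
Let $H$ be the longest lag of interest and let $\Lambda$ bound $HK_{\max}$. Our contributions are the following.

\begin{enumerate}
\item We construct a random lag $\xi$ such that the one stochastic matrix $B=\E\, e^{\xi K}$ determines all $e^{tK}$ with $t\le H$. Errors in $B$ are amplified by at most $\poly(n)\log^2\Lambda$, for every rate matrix (Theorem~\ref{thm:inverse}). This gives a black-box reduction from continuous-time to discrete-time mixtures (Corollary~\ref{cor:reduction}).

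\item We show that a chain has only $O(n)$ relevant time scales, and that binary search finds them (Theorem~\ref{thm:search}). After this search, whose cost is proportional to $\log\log\Lambda$, the amplification no longer depends on $\Lambda$.

\item We learn mixtures from $4L$ snapshots per trail with no separation or rank condition, in polynomial time for fixed $L$ (Theorem~\ref{thm:short}). We also recover the rate matrices themselves, with $\kappa$ replaced by a ratio of rates at \emph{adjacent} states (Corollary~\ref{cor:rates}).

\item For long trails we attain the optimal leading term $\tilde O(Ln^2/\epsilon^2)$ (Theorem~\ref{thm:long} and Corollary~\ref{cor:long}). At high accuracy, learning all lags thus costs no more than learning one, up to logarithms.

\item We prove that regular, non-adaptive and adaptive schedules are exponentially separated from one another in their dependence on $\Lambda$ (Theorem~\ref{thm:lower}).
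\end{enumerate}
The proofs are in the appendix.

\begin{table}[t]
\centering
\caption{Notation.}
\medskip
\begin{tabular}{ll}
\toprule
Symbol & Definition\\
\midrule
$n,\ L$ & number of states and of chains\\
$q_y=|K_{yy}|$ & exit rate of state $y$\\
$T(t)=e^{tK}$ & transition matrix at lag $t$\\
$H,\ \Lambda$ & horizon (normalized to $1$) and upper bound on $HK_{\max}$\\
$A=I-K$, \ $R(\rho)=\rho(\rho+A)^{-1}$ & shifted generator and its scaled resolvent\\
$J$ & finite set of integer scales\\
$B$ & transition matrix at the random lag defined by $J$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Definitions and Notation}

We choose the unit of time so that $H=1$. The learner knows a number $\Lambda\ge64$ that bounds all exit rates, as well as the other bounds named in each theorem. Throughout, $n\ge2$ and $\epsilon,\delta\in(0,1/2)$. We write $X_y$ for row $y$ of a matrix and $\|X\|=\max_y\|X_y\|_1$. The letters $c$ and $C$ denote absolute constants, and $\tilde O$ hides logarithms of $n$, $L$, $1/\epsilon$ and $1/\delta$ only.

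The weight of chain $\ell$ is $w_\ell=\sum_y s^\ell_y$. For an irreducible chain, $\pi$ is the stationary distribution and $\pi_{\min}$ is its smallest entry. The mixing time $\tmix$ is the first time at which every row of $T(t)$ is within total variation distance $1/3$ of $\pi$. After time $k\tmix$ this distance is at most $(2/3)^k$.

An estimate of a chain is a family of matrices $\hat T(t)$, $0\le t\le H$. Its \emph{uniform error} is $\sup_{t\le H}\|\hat T(t)-T(t)\|$. Its \emph{all-lag error} is the smaller quantity
\[
\frac1n\sum_{y}\ \sup_{t\le H}\ \TV\big(\hat T(t)_y,T(t)_y\big),
\]
which bounds the usual discrete-time recovery error at every lag up to $H$. Rows of $\hat T(t)$ can be replaced by the nearest probability vectors, which at most doubles either error. If $H\ge\tmix\log_{3/2}(1/\epsilon)$, then $\hat T(H)$ also serves for all $t>H$, with additional error $O(\epsilon)$.

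An algorithm \emph{learns a mixture to error $\epsilon$} if it outputs a list of estimates such that every chain is within $\epsilon$ of some entry and every entry is within $\epsilon$ of some chain. If the chains are more than $4\epsilon$ apart, the entries split into $L$ groups, and we obtain the chains up to a permutation.

A schedule is \emph{adaptive} if snapshot times may depend on earlier observations. We count snapshots and do not charge for waiting. Running times count arithmetic operations on real numbers and may be polynomial in $\log\Lambda$.

\section{Related work}
\label{sec:rel}

\spara{Learning Mixtures of Discrete Markov Chains}
Gupta, Kumar and Vassilvitskii~\cite{gkv} and Spaeh and Tsourakakis~\cite{st} learn mixtures from trails of length three under rank conditions. Kausik, Tan and Tewari~\cite{ktt} and Lee et al.~\cite{lee} cluster long trails under separation conditions. Mixtures of arbitrary distributions can be learned from $2L-1$ independent draws per sample~\cite{rss,lrss}, and the unmixing step of Theorem~\ref{thm:short} is a simple moment method in that tradition. Wolfer and Kontorovich~\cite{wk} determine, up to logarithms, the sample complexity of learning a single discrete-time chain.

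\spara{Learning Mixtures of CTMCs}
The closest work is~\cite{markovletics}. A later method based on hitting times~\cite{ultra} uses gradient descent within expectation maximization. We know of no earlier finite-sample guarantee that holds at all lags and is subpolynomial in the spread of the time scales, even for one general CTMC.

\spara{Time parameter $\tau$}
At a regular lag, distinct rate matrices can have the same transition matrix. This aliasing is excluded when $\tau K_{\max}<\pi$; see~\cite{bauer} for a recent account. It is classical that Poisson sampling avoids aliasing~\cite{shapiro}, and Duffie and Glynn~\cite{duffie} develop asymptotic estimation for Markov processes observed at random times. Kostic et al.~\cite{kostic} learn the spectrum of a sectorial generator through its resolvent at a fixed shift. One resolvent determines $K$, but it is insensitive to rates far from the shift. Schreiner et al.~\cite{ito} train neural models on lags of many magnitudes, and adaptive observation times are studied in~\cite{michel,barendregt}. What is new here is a stability bound that is uniform over all rate matrices, and the sample complexities that follow from it.

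\spara{Tools}
Lemma~\ref{lem:sector} is a quantitative form of the polygon argument that Dmitriev and Dynkin~\cite{dd} used to locate eigenvalues. Lemma~\ref{lem:quiet} combines the matrix-forest theorem~\cite{forest} with the dominant-coefficient argument of Pellet's theorem. The random variable in its proof is modeled on the number of roots of a random spanning forest~\cite{avena}. The formula in Lemma~\ref{lem:monotone} is classical~\cite{kingman}. Our inversion formula is inspired by the theory of logarithms of sectorial operators~\cite{haase}. Theorem~\ref{thm:long} uses Le Cam's one-step correction, $D$-optimal design~\cite{kw,wynn} and the median trick of Nemirovsky and Yudin.

\section{Proposed methods}
\label{sec:proposed}

\spara{Algorithmic framework}
Algorithm~\ref{alg:main} keeps the three stages of~\cite{markovletics}. It replaces the regular grid by random lags, and likelihood maximization by an explicit integral. The middle stage is arbitrary.

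\begin{algorithm}[h]
{\bf Input:} Access to trails, a trail length $m$, a learner for discrete-time mixtures\\
{\bf Output:} Estimates $\hat T^\ell(t)$ for all $t\le H$\\
Choose a set of scales $J$, either $\Jall$ or the output of Theorem~\ref{thm:search}\\
Observe each trail at $m$ times $0,\ \xi_1,\ \xi_1+\xi_2,\dots$, with independent lags $\xi_i$ from Definition~\ref{def:lag}\\
Run the discrete-time learner to obtain matrices $\hat B^\ell$\\
Return $\hat T^\ell(t)=F_t\big(g(1)\hat B^\ell\big)$, with $F_t$ as in~\eqref{eq:F}\\
\caption{\label{alg:main}Learning a mixture of CTMCs from random lags.}
\end{algorithm}

\subsection{Discretization}
\label{sec:disc}

For a rate matrix $K$, let $A=I-K$ and $R(\rho)=\rho(\rho+A)^{-1}$ for $\rho>0$. If $\xi$ is exponential with rate $\rho+1$, then
\begin{equation}\label{eq:R}
R(\rho)=\rho\int_0^\infty e^{-(\rho+1)t}\,T(t)\,dt=\frac{\rho}{\rho+1}\,\E\,T(\xi).
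\end{equation}

\begin{definition}[Random lag]\label{def:lag}
For a finite nonempty set $J$ of integers, let
\[
g(\lambda)=\sum_{j\in J}\frac{2^j}{2^j+\lambda}.
\]
To draw the lag $\xi$, choose $j\in J$ with probability proportional to $2^j/(2^j+1)$, and then draw an exponential variable with rate $2^j+1$.
\end{definition}

By~\eqref{eq:R} and the Markov property, snapshots separated by independent copies of $\xi$ form a discrete-time Markov chain with transition matrix
\begin{equation}\label{eq:B}
B=\E\,T(\xi)=G/g(1),\qquad\text{where } G=g(A)=\sum_{j\in J}R(2^j).
\end{equation}
To see why this helps, let $J$ be an interval. Within the range of its scales, $g(\lambda)$ is roughly a constant minus $\log_2\lambda$. Doubling an eigenvalue therefore has about the same effect on $B$ whether that eigenvalue is large or small. The function $e^{-\tau\lambda}$, by comparison, is sensitive only near $\lambda=1/\tau$.

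Most scales can be left out of $J$.

\begin{definition}[Active scale]
An integer $j$ is \emph{active} for $K$ if $\tr R(2^{j+1})-\tr R(2^j)\ge1/40$. A finite set $J$ \emph{covers} $K$ if it contains $0$ and every active scale. It covers a mixture if it covers each chain.
\end{definition}

\begin{lemma}\label{lem:monotone}
Each diagonal entry of $R(\rho)$ is nondecreasing in $\rho$. A chain has at most $40n$ active scales. Every chain with exit rates at most $\Lambda$ is covered by
\[
\Jall=\{j\in\mathbb Z: 1/(80n)\le2^j\le40n(1+\Lambda)\}.
\]
\end{lemma}

The set $\Jall$ has $O(\log(n\Lambda))$ elements and requires no data. The return probability $T(t)_{yy}$ at a fixed lag may oscillate in $t$, but Lemma~\ref{lem:monotone} shows that exponential lags restore monotonicity. This permits binary search, even on unlabeled trails.

\begin{theorem}\label{thm:search}
Suppose that $s^\ell_y\ge\sigma$ for all $\ell$ and $y$. An adaptive algorithm finds a set $J$ with $|J|=O(1/\sigma)$ that covers the mixture with probability at least $1-\delta$. It uses
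$O\big(\sigma^{-3}(\log\log\Lambda+\log\frac1{\sigma\delta})\big)$
trails with two snapshots each.
\end{theorem}

\subsection{Recovery}
\label{sec:rec}

Let $\bar n=\max(n,18)$ and $\alpha=1/(4\bar n)$. Let $\Gamma$ be the boundary of the sector $|\arg\mu|\le\pi/2-\alpha$, traversed inward along the upper ray and outward along the lower ray. For an $n\times n$ matrix $X$, define
\begin{equation}\label{eq:F}
F_t(X)=\frac{e^t}{2\pi i}\int_\Gamma e^{-t\mu}\,\big(g(\mu)I-X\big)^{-1}g'(\mu)\,d\mu .
\end{equation}
By symmetry, $F_t(X)$ is real when $X$ is real. The next theorem is our main structural result.

\begin{theorem}\label{thm:inverse}
For every finite nonempty $J\subset\mathbb Z$ there is a number $C_J=O(n^8|J|^2)$ such that the following hold for every rate matrix $K$ on $n$ states.
\begin{enumerate}
\item[(a)] $F_t(G)=e^{tK}$ for all $t\ge0$.
\item[(b)] If $J$ covers $K$ and $\|\hat B-B\|\le\epsilon/C_J$, then $\hat T(t)=F_t(g(1)\hat B)$ has uniform error at most $\epsilon$. An estimate with this guarantee can be evaluated at any $t$ in time $\poly(n,|J|,1/\epsilon)$.
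\end{enumerate}
\end{theorem}

The rates do not enter $C_J$. The chain may be non-reversible or absorbing, and $\hat B$ need not come from a CTMC. Combining Theorem~\ref{thm:inverse} with~\eqref{eq:B} gives the reduction.

\begin{corollary}\label{cor:reduction}
Let $J$ cover $\K$, and let $\B=(B^1,\dots,B^L)$ be the discrete-time mixture given by~\eqref{eq:B}, with the same starting probabilities. Suppose that a learner recovers $\B$ to error $\epsilon/C_J$ in $\|\cdot\|$ from $r$ trails of length $m$. Then Algorithm~\ref{alg:main} learns $\K$ to uniform error $\epsilon$ from $r$ trails with $m$ snapshots each, with the same success probability.
\end{corollary}

We can also recover rate matrices in the metric of~\cite{markovletics}. There, $\TV(K_y,K'_y)$ is the total variation distance between the joint laws of the time and the destination of the first jump from $y$, and the recovery error is its average over $y$. Define the \emph{local condition number} $\kloc$ as the least number $k\ge1$ such that $q_z\le kq_y$ whenever $K_{yz}>0$.

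\begin{corollary}\label{cor:rates}
Suppose that $q_y\ge1/H$ for all $y$. Given $\kloc$ and an estimate with uniform error at most $\epsilon^2/(128\kloc)$, we can compute a rate matrix $\hat K$ with $\TV(K_y,\hat K_y)\le\epsilon$ for all $y$.
\end{corollary}

An upper bound can be used in place of $\kloc$. Within one chain, $\kappa$ can be as large as $\kloc^{\,n-1}$. Moreover, $\kloc$ never compares different chains of a mixture.

\subsection{Customizing the Algorithmic Framework}
\label{sec:custom}

The methods of~\cite{gkv,st,ktt,lee} can be used in the middle stage of Algorithm~\ref{alg:main}. Their hypotheses then concern $\B$. The chain $B^\ell$ has the same stationary distribution as $K^\ell$. If $\tmix\le H$, it mixes in $O(|J|)$ steps, because $0\in J$ and so each lag exceeds $H$ with probability at least $e^{-2}/(2|J|)$. By Theorem~\ref{thm:inverse}, two chains that differ by more than $\epsilon$ at some lag $t\le H$ have $\|B^\ell-B^{\ell'}\|>\epsilon/C_J$. We now give two self-contained guarantees.

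\subsubsection{Short Length}

\begin{theorem}\label{thm:short}
Let $\K$ be a mixture of $L$ irreducible chains with $\tmix\le H$ and weights at least $w$. With probability at least $1-\delta$, the following can be achieved with at most $4L$ snapshots per trail.
\begin{enumerate}
\item[(a)] If every chain has $\pi_{\min}\ge\sigma$, we learn $\K$ to uniform error $\epsilon$ from
\[
\Big(\frac1{w\sigma\epsilon}\Big)^{O(L)}\log\frac1\delta\;+\;O\Big(\frac{\log\log\Lambda}{(w\sigma)^3}\Big)
\]
trails, in polynomial time for fixed $L$.
\item[(b)] With no bound on $\pi_{\min}$, we learn $\K$ to error $\epsilon$ in the loss $\sup_{t\le H}\sum_y\pi_y\|\hat T(t)_y-T(t)_y\|_1$ from $\big(\frac{n\log\Lambda}{w\epsilon}\big)^{O(L)}\log\frac1\delta$ trails. This schedule is non-adaptive, and we make no claim on the running time.
\end{enumerate}
\end{theorem}

Exponential dependence on $L$ is already necessary for a mixture of $L$ coins with $O(L)$ tosses per sample~\cite{rss}.

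\subsubsection{Long Length}

When a trail can be followed for a long time, we can learn its chain from that trail alone. The factor $C_J$ then disappears from the leading term. We use Theorem~\ref{thm:inverse} only for a rough estimate. Near that estimate, the families $(T(t))_{t\le H}$ lie in an affine space of dimension at most $n^2$, up to a quadratic remainder that does not depend on the rates. One linear regression at well-chosen lags completes the estimation.

\begin{theorem}\label{thm:long}
Let a single chain $K$ be observed in one of two ways: through fresh trails with all starting probabilities at least $\sigma$, or through one trail, provided that $K$ is irreducible with $\tmix\le H$ and $\pi_{\min}\ge\sigma$. An adaptive polynomial-time algorithm achieves all-lag error $\epsilon$ with probability at least $1-\delta$ from
\[
O\Big(\frac{n}{\sigma\epsilon^2}\log\frac{n}{\epsilon\delta}\Big)+\frac{\poly(n)}{\sigma}\Big(\log\log\Lambda+\log\frac1\delta\Big)
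\]
snapshots.
\end{theorem}

If all weights are at least $w$, then $\lceil w^{-1}\ln(2L/\delta)\rceil$ trails include every chain with probability at least $1-\delta/2$. Applying Theorem~\ref{thm:long} to each of them and taking a union bound gives the following.

\begin{corollary}\label{cor:long}
Let $\K$ be a mixture of irreducible chains with $\tmix\le H$, weights $\Omega(1/L)$ and $\pi_{\min}=\Omega(1/n)$. With probability at least $1-\delta$, we learn $\K$ to all-lag error $\epsilon$ in polynomial time from
\[
\tilde O\big(Ln^2/\epsilon^2+L\poly(n)\log\log\Lambda\big)
\]
snapshots in total.
\end{corollary}

\section{Lower Bounds}
\label{sec:lower}

\begin{theorem}\label{thm:lower}
Consider algorithms that take at most $N$ snapshots and succeed with probability at least $2/3$ on every mixture that satisfies the assumptions of Corollary~\ref{cor:long}. For all-lag error $1/10$ and $n=2$:
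\begin{enumerate}
\item[(a)] a regular grid with any fixed lag $\tau$ needs $N=\Omega(\Lambda/\log\Lambda)$, already for $L=2$;
\item[(b)] a non-adaptive schedule, possibly random, needs $N=\Omega(\log\Lambda)$, already for $L=1$;
\item[(c)] an adaptive schedule needs $N\ge\log_2\log_2\Lambda-O(1)$, already for $L=1$.
\end{enumerate}
Furthermore, under any adaptive schedule:
\begin{enumerate}
\item[(d)] for $n\ge C$, $L\le e^{cn^2}$ and $\epsilon\le c$, all-lag error $\epsilon$ needs $N=\Omega(Ln^2/\epsilon^2)$;
\item[(e)] for $n=3$ and $L=1$, estimating the rate matrix with recovery error below $1/6$ needs $N=\Omega(\kloc)$.
\end{enumerate}
\end{theorem}

For fixed $n$, $L$ and $\epsilon$, the cost is thus at least nearly linear in $\Lambda$ on a regular grid, $(\log\Lambda)^{\Theta(1)}$ for non-adaptive schedules, and $\Theta(\log\log\Lambda)$ for adaptive ones. Part (e) shows that Corollary~\ref{cor:rates} must depend polynomially on $\kloc$.

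\section{Conclusion}

A mixture of CTMCs can be learned without choosing a lag. One random lag distribution preserves the dynamics at every time scale, and adapting it to the data reduces the dependence on the spread of the time scales to the optimal $\log\log\Lambda$. Three questions remain. We did not optimize the powers of $n$, and Corollary~\ref{cor:long} matches the bound $Ln^2/\epsilon^2$ only when $\epsilon$ is small enough for that term to dominate. We do not know whether the additive $\poly(n)$ can be made nearly linear. Our efficient all-lag estimators return transition matrices, and we do not know how to find efficiently one valid rate matrix that reproduces them at all lags. Finally, the methods have not been tested on data.

\appendix

\section{Proofs from Section~\ref{sec:disc}}

We write $M(\rho)=\tr R(\rho)$.

\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
Let $\theta_y\in[0,\infty]$ be the hitting time of $y$. By~\eqref{eq:R} and the strong Markov property, $R(\rho)_{zy}=\E_z[e^{-(\rho+1)\theta_y}]\,R(\rho)_{yy}$. The $(y,y)$ entry of $(\rho+A)R(\rho)=\rho I$ therefore gives
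\[
\frac1{R(\rho)_{yy}}=\frac1\rho\Big(\rho+1+\sum_{z\ne y}K_{yz}\big(1-\E_z\,e^{-(\rho+1)\theta_y}\big)\Big).
\]
The expression in parentheses is concave in $\rho$ and positive at $\rho=0$, so its ratio to $\rho$ is decreasing. Hence $R(\rho)_{yy}$ is increasing, and
\[
\frac{\rho}{\rho+1+q_y}\le R(\rho)_{yy}\le\frac\rho{\rho+1}.
\]
Since $M$ is increasing with values in $[0,n]$, at most $40n$ scales are active. For an active $j$ we have
\[
\tfrac1{40}\le M(2^{j+1})\le n2^{j+1}
\qquad\text{and}\qquad
\tfrac1{40}\le n-M(2^j)\le n(1+\Lambda)2^{-j}.
\]
Thus $j\in\Jall$. Clearly $0\in\Jall$.
\end{proof}

We use noisy binary search~\cite{frpu}. If each comparison errs independently with probability at most $1/10$, a position in a sorted list of length $k$ can be found with probability at least $1-\delta$ using $O(\log(k/\delta))$ comparisons.

\begin{proof}[Proof of Theorem~\ref{thm:search}]
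Let $Q(\rho)=\sum_{\ell,y}s^\ell_yR^\ell(\rho)_{yy}\in[0,1]$. One trail yields a coin with bias $Q(\rho)$. Indeed, observe it at time $0$ and at an exponential time of rate $\rho+1$. If the two states agree, report heads with probability $\rho/(\rho+1)$, and otherwise report tails.

Put $\gamma=\sigma/160$. For each multiple $\theta\in[0,1]$ of $\gamma$, run noisy binary search for the largest $j\in\Jall$ with $Q(2^j)<\theta$. Answer each comparison using $O(\gamma^{-2})$ fresh coins, set the failure probability to $\delta\gamma/2$, and stop at the stated number of comparisons. Let $J$ consist of $0$ and all the answers. The bounds on $|J|$ and on the number of trails follow, since $\sigma\le1/n$.

Let $j$ be active for some chain. Every term of $Q$ is nondecreasing by Lemma~\ref{lem:monotone}, so $Q(2^{j+1})-Q(2^j)\ge\sigma/40=4\gamma$. Hence some threshold $\theta$ satisfies $Q(2^i)\le\theta-\gamma$ for all $i\le j$ and $Q(2^i)\ge\theta+\gamma$ for all $i>j$. For this threshold, each comparison errs with probability at most $1/10$ by Hoeffding's inequality, and the correct answer is $j$. A union bound over the at most $2/\gamma$ thresholds completes the proof.
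\end{proof}

\section{Proofs from Section~\ref{sec:rec}}

We first bound the resolvent of $A$ outside a sector and on circles away from the active scales. Together these bounds control the resolvent of $G$ that appears in~\eqref{eq:F}.

\begin{lemma}\label{lem:sector}
Every rate matrix $K$ on $n$ states satisfies $\|\zeta(\zeta-K)^{-1}\|\le\bar n$ for $\Re\zeta>0$. Moreover, if $\lambda\neq0$ and $|\arg\lambda|\ge\pi/2-2\alpha$, then $\lambda-A$ is invertible and $\|\lambda(\lambda-A)^{-1}\|\le2\bar n$.
\end{lemma}

\begin{proof}
The matrix $\zeta-K$ is invertible by Gershgorin's theorem. By scaling $K$ and conjugating, we may assume that $\zeta=e^{i\varphi}$ with $0\le\varphi<\pi/2$. Let $(\zeta-K)f=\zeta u$ with $\|u\|_\infty\le1$, and put $a=\|f\|_\infty$. We must show that $a\le\bar n$.

Let $h(\theta)=\max_y\Re(e^{-i\theta}f_y)$, the support function of the convex hull of $f_1,\dots,f_n\in\mathbb C$. If $y$ attains this maximum, then
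\[
\Re\big(e^{-i\theta}(Kf)_y\big)=\sum_{z\ne y}K_{yz}\Re\big(e^{-i\theta}(f_z-f_y)\big)\le0,
\]
and therefore
\begin{equation}\label{eq:vertex}
\Re\big(e^{i\varphi}e^{-i\theta}f_y\big)\le1 .
\end{equation}
Taking $|f_y|=a$ and $\theta=\arg f_y$ gives $a\cos\varphi\le1$. We may thus assume that $\varphi\ge\pi/4$ and $a>18$.

The circle splits into at most $n$ arcs, one for each vertex $f_y$ of the hull. Inside such an arc, $e^{-i\theta}f_y=h(\theta)+ih'(\theta)$ and $h''=-h$. Now~\eqref{eq:vertex} reads $h\cos\varphi-h'\sin\varphi\le1$, so $h'\ge-\sqrt2$ wherever $h\ge0$. Starting from a point where $h=a$ and making one full turn, we obtain $h\ge a-2\sqrt2\pi\ge a/2$ everywhere.

Hence $h''\le-a/2$ inside every arc, and $h'\ge-\sqrt2$ at its right end. Across an arc of length $\ell_k$, the function $h$ therefore increases by at least $-\sqrt2\,\ell_k+a\ell_k^2/4$. The increases sum to zero and the lengths sum to $2\pi$. By Cauchy--Schwarz,
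\[
0\ge-2\sqrt2\pi+\frac a4\cdot\frac{(2\pi)^2}n,
\]
so $a\le n$. This proves the first claim.

If $\Re\lambda\le0$, the first claim with $\zeta=1-\lambda$ gives $\|(\lambda-A)^{-1}\|\le\bar n/|1-\lambda|\le\bar n/|\lambda|$. Any other $\lambda$ in the statement is within $2\alpha|\lambda|=|\lambda|/(2\bar n)$ of one of the points $\pm i|\lambda|$. A Neumann series around that point gives the second claim.
\end{proof}

\begin{lemma}\label{lem:quiet}
Let $\rho>0$ lie outside $[2^{j-1},2^{j+1}]$ for every active $j$. Then $\lambda-A$ is invertible and $\|\lambda(\lambda-A)^{-1}\|\le2$ for all complex $\lambda$ with $|\lambda|=\rho$.
\end{lemma}

\begin{proof}
By the matrix-forest theorem~\cite{forest}, $\det(\zeta-K)$ and every entry of the adjugate of $\zeta-K$ are polynomials in $\zeta$ with nonnegative coefficients. Replacing $\zeta$ by $\zeta+1$ shows the same for $\zeta+A$. Write $\det(\zeta+A)=\sum_kc_k\zeta^k$, and let $Y_\rho$ take the value $k$ with probability $c_k\rho^k/\det(\rho+A)$. Jacobi's formula gives
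\[
M(\rho)=\rho\frac{d}{d\rho}\ln\det(\rho+A)=\E\,Y_\rho=\sum_{k\ge0}\Pr[Y_\rho>k].
\]

Suppose that no value of $Y_\rho$ has probability at least $3/4$. Then $p=\Pr[Y_\rho>k]$ lies in $[1/8,7/8]$ for some $k$. Doubling $\rho$ at least doubles the odds of each event $\{Y_\rho>i\}$. No term of the last sum decreases, and the $k$-th term increases by at least
\[
\frac{2p}{1+p}-p=\frac{p(1-p)}{1+p}\ge\frac7{128}>\frac1{20}.
\]
If $2^i\le\rho<2^{i+1}$, it follows that $M(2^{i+2})-M(2^i)>1/20$. Then $i$ or $i+1$ is active, which contradicts the hypothesis.

So one term $c_k\rho^k$ is at least $\frac34\det(\rho+A)$. For $|\zeta|=\rho$ this gives $|\det(\zeta+A)|\ge\frac12\det(\rho+A)$. The entries of the adjugate at $\zeta$ are bounded in modulus by their values at $\rho$. Hence $|\zeta(\zeta+A)^{-1}|\le2R(\rho)$ entrywise. Take $\zeta=-\lambda$ and use $\|R(\rho)\|\le1$.
\end{proof}

\begin{lemma}\label{lem:g}
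If $\lambda$ and $\mu$ are nonzero with $|\arg\lambda|,|\arg\mu|\le\pi/2-\alpha$, then
\begin{equation}\label{eq:inj}
|g(\lambda)-g(\mu)|\ge\sin\alpha\;|\lambda-\mu|\sum_{j\in J}\frac{2^j}{|2^j+\lambda|\,|2^j+\mu|}.
\end{equation}
There is a number $1\le D=O(n^4)$, depending only on $n$, such that $\|(g(\mu)-G)^{-1}\|\le D$ for all nonzero $\mu\in\Gamma$ whenever $J$ covers $K$.
\end{lemma}

\begin{proof}
Let $a=\sqrt\lambda\sqrt\mu$ and $b=\sqrt\lambda/\sqrt\mu$, with principal square roots. Then
\[
g(\lambda)-g(\mu)=\frac{\mu-\lambda}{a}\sum_{j\in J}\frac1{d_j},
\qquad
d_j=\frac{(2^j+\lambda)(2^j+\mu)}{2^ja}=\frac{2^j}a+\frac a{2^j}+b+\frac1b .
\]
The four terms of $d_j$ lie in the convex cone $|\arg z|\le\pi/2-\alpha$. Hence so do $d_j$ and $1/d_j$, and $\Re(1/d_j)\ge\sin\alpha/|d_j|$. Summing over $j$ gives~\eqref{eq:inj}.

Let $U$ be the union of the intervals $[2^{j-2},2^{j+2}]$ over the active $j$, and let
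\[
\Omega=\{\lambda:|\lambda|\in U,\ |\arg\lambda|\le\pi/2-2\alpha\}.
\]
The eigenvalues of $A$ are nonzero, so by Lemmas~\ref{lem:sector} and~\ref{lem:quiet} they lie in the interior of $\Omega$. There are at most $40n$ active scales. The boundary of $\Omega$ thus consists of $O(n)$ circular arcs, on which Lemma~\ref{lem:quiet} applies, and radial segments with $\int|d\lambda|/|\lambda|=O(n)$ in total, on which Lemma~\ref{lem:sector} applies. For $\phi$ holomorphic near $\Omega$, Cauchy's formula gives
\begin{equation}\label{eq:calculus}
\|\phi(A)\|\le\frac1{2\pi}\int_{\partial\Omega}|\phi(\lambda)|\,\|(\lambda-A)^{-1}\|\,|d\lambda|\le Cn^2\sup_\Omega|\phi|.
\end{equation}

Fix a nonzero $\mu\in\Gamma$ and $\lambda\in\Omega$, and put $v=\max(|\lambda|,|\mu|)$. Their arguments differ by at least $\alpha$, so $|\lambda-\mu|\ge v\sin\alpha$. Some active $j\in J$ has $|\lambda|/4\le2^j\le4|\lambda|$. For this $j$ we have $|2^j+\lambda|\le5\cdot2^j$ and $|2^j+\mu|\le5v$. Keeping only this term in~\eqref{eq:inj} gives $|g(\lambda)-g(\mu)|\ge\sin^2\alpha/25$. Now apply~\eqref{eq:calculus} to $\phi(\lambda)=1/(g(\mu)-g(\lambda))$.
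\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
On $\Gamma$ we have $|2^j+\mu|^2\ge4^j+|\mu|^2$, so
\begin{equation}\label{eq:length}
\int_\Gamma|g'(\mu)|\,|d\mu|\le2\sum_{j\in J}\int_0^\infty\frac{2^j\,dx}{4^j+x^2}=\pi|J| .
\end{equation}

(a) Fix $\lambda$ in the open sector bounded by $\Gamma$, and consider the function $e^{-t\mu}g'(\mu)/(g(\mu)-g(\lambda))$ of $\mu$ on the closed sector. Both $g(\lambda)$ and $g(0)-g(\lambda)=\sum_j(1+2^j/\lambda)^{-1}$ have positive real part. The function is therefore regular at $0$ and is $O(|\mu|^{-2})$ at infinity. By~\eqref{eq:inj}, its only pole is at $\mu=\lambda$. This pole is simple, with residue $e^{-t\lambda}$. Hence
\[
\frac1{2\pi i}\int_\Gamma\frac{e^{-t\mu}g'(\mu)}{g(\mu)-g(\lambda)}\,d\mu=e^{-t\lambda}.
\]
The integral converges locally uniformly in $\lambda$, and the spectrum of $A$ lies in the open sector by Lemma~\ref{lem:sector}. We may thus substitute $A$ for $\lambda$, which gives $F_t(G)=e^te^{-tA}=e^{tK}$.

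(b) Write $Z_X=(g(\mu)-X)^{-1}$ and $E=G-X$, and suppose that $\|E\|\le1/(2D)$. Lemma~\ref{lem:g} and a Neumann series give $\|Z_G\|\le D$ and $\|Z_X\|\le2D$ for nonzero $\mu\in\Gamma$. We have
\[
Z_G-Z_X=Z_XEZ_G=Z_XEZ_X+Z_XEZ_XEZ_G .
\]
Let $F_t'(X)[E]$ be the integral~\eqref{eq:F} with $Z_X$ replaced by $Z_XEZ_X$. It is linear in $E$. For $t\in[0,1]$, the bound~\eqref{eq:length} and $|e^{-t\mu}|\le1$ give
\begin{align}
\|F_t(G)-F_t(X)\|&\le e|J|D^2\|E\|,\label{eq:first}\\
\|F_t(G)-F_t(X)-F'_t(X)[E]\|&\le2e|J|D^3\|E\|^2.\label{eq:second}
\end{align}
Set $C_J=3D^2|J|^2$ and $X=g(1)\hat B$. Since $g(1)\le|J|$, we have $\|E\|\le\epsilon/(3D^2|J|)$. By~\eqref{eq:first}, the uniform error is at most $e\epsilon/3$.

To evaluate $F_t(X)$, parametrize each ray by $u=\ln|\mu|$. The integrand has norm at most $2D\sum_{j}e^{-|u-j\ln2|}$, so we can truncate it to $|J|$ intervals of length $O(\log(n|J|/\epsilon))$. Its derivative in $u$ is at most $\poly(n,|J|)$, because $|t\mu e^{-t\mu}|\le1/\sin\alpha$, $|\mu g'(\mu)|\le|J|$ and $|\mu^2g''(\mu)|\le2|J|$. A Riemann sum with $\poly(n,|J|,1/\epsilon)$ terms therefore has error at most $(1-e/3)\epsilon$.
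\end{proof}

The same integral shows that few lags represent all others.

\begin{lemma}\label{lem:grid}
From $J$ and $\epsilon$ we can compute a partition of $[0,1]$ into $O(n^5|J|/\epsilon)$ intervals with the following property. For every chain covered by $J$, $\|T(t)-T(t')\|\le\epsilon$ whenever $t$ and $t'$ lie in the same interval.
\end{lemma}

\begin{proof}
Let $\psi(t)=\int_\Gamma|\mu|e^{-t|\mu|\sin\alpha}|g'(\mu)|\,|d\mu|$. Differentiating $T(t)=F_t(G)$ gives $\|\frac d{dt}T(t)\|\le1+D\psi(t)$ for $0<t\le1$. By Fubini's theorem and~\eqref{eq:length}, $\int_0^\infty\psi\le\pi|J|/\sin\alpha$. Cut $[0,1]$ into intervals on which the known function $1+D\psi$ has integral at most $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Fix $y$, and write $q=q_y$ and $u=\epsilon/(32\kloc)$. The given estimate has uniform error at most $\epsilon u/4$. We have $\|(K^2)_y\|_1\le\sum_z|K_{yz}|\cdot2q_z\le4\kloc q^2$. For $qt\le4u$, Taylor's formula therefore gives $\|(T(t)-I-tK)_y\|_1\le2\kloc(qt)^2\le\epsilon qt/4$. Since $q\ge1$, such a $t$ is at most $1$, and
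\begin{equation}\label{eq:taylor}
\|(\hat T(t)-I-tK)_y\|_1\le\epsilon(qt+u)/4 .
\end{equation}
Try $t=u/\Lambda,\ 2u/\Lambda,\ 4u/\Lambda,\dots$, and stop as soon as $1-\hat T(t)_{yy}\ge u$. By~\eqref{eq:taylor}, we stop at the latest when $qt\in(2u,4u]$, and $qt\ge u/2$ when we stop. Set $\hat K_{yz}=\max(\hat T(t)_{yz},0)/t$ for $z\ne y$, and choose $\hat K_{yy}$ so that the row sums to zero. Then~\eqref{eq:taylor} gives $\sum_{z\ne y}|\hat K_{yz}-K_{yz}|\le\epsilon q$.

Couple the two first jumps from $y$ by shared exponential clocks of rates $\min(K_{yz},\hat K_{yz})$ and private clocks for the excess rates. The jumps agree unless a private clock rings first, which has probability at most $\epsilon q/q=\epsilon$.
\end{proof}

\section{Proofs from Section~\ref{sec:custom}}

In both proofs the total failure probability is $O(\delta)$, and we rescale $\delta$ at the end.

\subsection*{Short trails}

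\begin{proof}[Proof of Theorem~\ref{thm:short}]
\emph{Scales.} For (a), wait for time $O(\log(1/\sigma))$ before observing a trail. The shifted trails form a mixture with starting probabilities at least $w\sigma/2$. Theorem~\ref{thm:search} then gives a covering set with $|J|=O(1/(w\sigma))$. For (b), take $J=\Jall$.

\emph{Pairs.} On each of $r$ further trails, take $2L$ pairs of snapshots. The two snapshots of a pair are separated by an independent copy of $\xi$, and each pair is preceded by a wait of length $O(\log(rL/\delta))$. Up to total variation distance $\delta$ over the whole sample, the pairs in a trail from chain $\ell$ are independent with law
\[
p_\ell(y,z)=\pi^\ell_yB^\ell_{yz}.
\]
We show how to compute, for a given $\eta\in(0,1)$, a list in which every entry is within $\ell_1$ distance $\eta$ of some $p_\ell$ and every $p_\ell$ is within $\eta$ of some entry.

\emph{Unmixing.} Let $\gamma=\eta/(3n^2)$, $\beta=w(\gamma/2)^{2L}$ and $h=\gamma\sqrt\beta$. A \emph{test} is a polynomial
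\[
P(p)=\prod_{i=1}^k\big(p(e_i)-a_i\big),\qquad0\le k<L,\quad e_i\in[n]^2,\quad a_i\in h\mathbb Z\cap[0,1].
\]
Let $W_P=\sum_\ell w_\ell P(p_\ell)^2$. If $W_P>0$, give $p_\ell$ the probability $w_\ell P(p_\ell)^2/W_P$. Let $\bar p_P$ be the mean of this distribution, and let $v_P$ be its mean squared Euclidean distance from $\bar p_P$.

These quantities are functions of the sums $\sum_\ell w_\ell P(p_\ell)^2p_\ell(e)^i$ with $i\in\{0,1,2\}$ and $e\in[n]^2$. Each such sum is the expectation of a product of at most $2L$ factors $\mathbf 1[\text{pair}=e']-a$, evaluated on distinct pairs of one trail. The product lies in $[-1,1]$. By Hoeffding's inequality and a union bound,
\[
r=O\Big(\frac{L}{\beta^2\gamma^4}\log\frac n{h\delta}\Big)
\]
trails estimate all the sums within $c\beta\gamma^2$. For small $c$, every test with $\hat W_P\ge\beta/2$ then has plug-in estimates that satisfy $\|\hat p_P-\bar p_P\|_2\le n\gamma$ and $|\hat v_P-v_P|\le n^2\gamma^2$. We list $\hat p_P$ if $\hat W_P\ge\beta/2$ and $\hat v_P\le3n^2\gamma^2$.

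A listed test has $v_P\le4n^2\gamma^2$. So some $p_\ell$ is within Euclidean distance $2n\gamma$ of $\bar p_P$, and within $3n\gamma$ of $\hat p_P$.

Conversely, fix $\ell$, and call $\ell'$ \emph{far} if $\|p_{\ell'}-p_\ell\|_\infty>\gamma$. For each far $\ell'$, choose a coordinate $e$ that witnesses this and a grid point $a$ within $h$ of $p_{\ell'}(e)$. Let $P$ be the product of the factors $p(e)-a$. Then $|P(p_\ell)|\ge(\gamma/2)^L$, so $W_P\ge\beta$. Also $|P(p_{\ell'})|\le h$ for every far $\ell'$, so the far chains have total probability at most $h^2/\beta=\gamma^2$. The mean squared Euclidean distance from $p_\ell$ is therefore at most $2n^2\gamma^2$. This bounds both $v_P$ and $\|\bar p_P-p_\ell\|_2^2$. Hence $\hat p_P$ is listed and is within $3n\gamma$ of $p_\ell$.

In both directions the $\ell_1$ distance is at most $3n^2\gamma=\eta$. There are $(n/h)^{O(L)}$ tests, so the running time is polynomial for fixed $L$.

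\emph{Part (a).} Take $\eta=\sigma\epsilon/(2C_J)$. In each listed entry, replace negative coordinates by zero and normalize the rows. If the entry is within $\eta$ of $p_\ell$, the resulting matrix satisfies $\|\hat B-B^\ell\|\le2\eta/\sigma=\epsilon/C_J$. Theorem~\ref{thm:inverse} completes the proof. The number of trails is as stated because $n\le1/\sigma$.

\emph{Part (b).} Take $\eta=\epsilon/(2C_J)$. For each listed entry, choose an irreducible rate matrix $K'$ with exit rates at most $\Lambda$ whose pair law $p'$ is within $\eta$ of the entry. Some true chain is a valid choice. Output $e^{tK'}$.

Let $K$ be a true chain whose pair law $p$ is within $\eta$ of that entry, and write $\|X\|_\pi=\sum_y\pi_y\|X_y\|_1$. Then $\|B-B'\|_\pi\le2\|p-p'\|_1\le4\eta$. The time reversal $\operatorname{diag}(\pi)^{-1}K^\top\operatorname{diag}(\pi)$ is a rate matrix with the same exit rates as $K$, so $\Jall$ covers it. Lemma~\ref{lem:g} for this matrix says that $\sum_y\pi_y|(Z_G)_{yz}|\le D\pi_z$ for all $z$. Lemma~\ref{lem:g} for $K'$ gives $\|Z_{G'}\|\le D$. Hence
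\[
\|Z_G-Z_{G'}\|_\pi=\|Z_G(G-G')Z_{G'}\|_\pi\le4D^2|J|\eta .
\]
By Theorem~\ref{thm:inverse}(a) and~\eqref{eq:length}, $\|e^{tK}-e^{tK'}\|_\pi\le2eD^2|J|^2\eta\le\epsilon$ for all $t\le1$.
\end{proof}

\subsection*{Long trails}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
A \emph{probe} at $x=(y,t)$ returns a sample from $p(x,\cdot)=T(t)_y$. We describe the algorithm in terms of probes and count snapshots at the end.

\emph{Step 1: a rough estimate.} Apply Theorem~\ref{thm:search} to probes at uniformly random states. This gives a covering set with $|J|=O(n)$ from $\poly(n)(\log\log\Lambda+\log\frac1\delta)$ probes.

Put $b=c\epsilon n^{-3/2}$. Choose $\eta=\sqrt\epsilon/\poly(n)$ so small that $e|J|D^2\eta\le1/n$ and $2e|J|D^3\eta^2\le b$. Estimate each row of $B$ empirically from probes at the random lag $\xi$. With $\poly(n)\,\epsilon^{-1}\log\frac n\delta$ probes we obtain a matrix $X$ with $\|X-G\|\le\eta\le1/(2D)$. We condition on the success of this step.

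Let $\mathcal T$ contain one point from each interval of Lemma~\ref{lem:grid}, applied with accuracy $\epsilon$. It suffices to estimate $p(x,\cdot)$ for $x\in[n]\times\mathcal T$. Define $p_0(x,z)=F_t(X)_{yz}$ and $f=p-p_0$. Let $V$ be the space of functions $(x,z)\mapsto F'_t(X)[E]_{yz}$ with $E\in\R^{n\times n}$. It is known to the learner and has dimension $d\le n^2$. By~\eqref{eq:first} and~\eqref{eq:second},
\begin{equation}\label{eq:linear}
\|f(x,\cdot)\|_1\le1/n
\qquad\text{and}\qquad
f=f_1+f_2,\quad f_1\in V,\quad\|f_2(x,\cdot)\|_1\le b
\end{equation}
for all $x$. Evaluating $F_t$ and $F_t'$ by sufficiently fine Riemann sums preserves linearity in $E$, and it preserves~\eqref{eq:linear} after halving $\eta$. If $d=0$, the estimate $p_0$ already suffices, so assume that $d\ge1$.

Set $u=p_0+2/n$. By~\eqref{eq:linear}, $u\ge p+1/n\ge|p_0|$ and $\sum_zu(x,z)\le4$. Define
\[
\langle\phi,\phi'\rangle_x=\sum_z\frac{\phi(x,z)\,\phi'(x,z)}{u(x,z)} .
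\]
The associated seminorm satisfies
\begin{equation}\label{eq:norms}
\tfrac12\|\phi(x,\cdot)\|_1\le\|\phi\|_x\le\sqrt n\,\|\phi(x,\cdot)\|_1
\qquad\text{and}\qquad\|p_0\|_x\le2 .
\end{equation}

\emph{Step 2: choosing the lags.} A \emph{design} is a distribution $\nu$ on $[n]\times\mathcal T$ whose first marginal is uniform. For a design with full support, let $\langle\cdot,\cdot\rangle_\nu=\E_{x\sim\nu}\langle\cdot,\cdot\rangle_x$. Let $\phi_1,\dots,\phi_d$ be an orthonormal basis of $V$ for this inner product, and let $\lev(x)=\sum_k\|\phi_k\|_x^2$. We compute a design with
\begin{equation}\label{eq:design}
\frac1n\sum_y\max_{t\in\mathcal T}\lev(y,t)\le2d .
\end{equation}
Start from the uniform design. While~\eqref{eq:design} fails, let $\nu'$ be the design that assigns to each $y$ a maximizing $t$, and replace $\nu$ by $(1-a)\nu+a\nu'$ with $a=1/(2d)$. The Gram matrix $S$ of $\phi_1,\dots,\phi_d$ under $\nu'$ is positive semidefinite with trace above $2d$. The update therefore multiplies the Gram determinant of any fixed basis of $V$ by
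\[
\det\big((1-a)I+aS\big)\ge(1-a)^{d-1}(1-a+a\tr S)\ge(1-a)^{d-1}(2-a)\ge1.05 .
\]
For $d\geq2$, the last step uses $(1-a)^{d-1}\ge e^{-1/2}$ and $2-a\ge7/4$. Every design is at most $|\mathcal T|$ times the uniform design, so the determinant can grow by a factor of at most $|\mathcal T|^d$. The loop stops after $O(d\log|\mathcal T|)$ updates.

\emph{Step 3: regression.} Draw $x_1,\dots,x_N$ independently from $\nu$, where $N=\lceil Cn^2/\epsilon^2\rceil$. Let $z_i$ be the outcome of a probe at $x_i$, and let $\mathbf 1_{z}$ denote the indicator of the outcome $z$. Define
\[
\hat c_k=\frac1N\sum_{i=1}^N\langle\phi_k,\mathbf 1_{z_i}-p_0\rangle_{x_i},
\qquad
\hat f=\sum_k\hat c_k\phi_k .
\]
Then $\E\hat f=\Pi f$, where $\Pi$ is the orthogonal projection onto $V$ for $\langle\cdot,\cdot\rangle_\nu$. For $\phi\in V$ with $\|\phi\|_\nu=1$, the bounds $p\le u$ and $\|p_0\|_x\le2$ give
\[
\E\langle\phi,\mathbf 1_{z_1}-p_0\rangle_{x_1}^2
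\le2\,\E\frac{\phi(x_1,z_1)^2}{u(x_1,z_1)^2}+2\,\E\langle\phi,p_0\rangle_{x_1}^2\le2+8 .
\]
The covariance matrix of $(\hat c_k)$ is thus at most $(10/N)I$, so $\E\|\hat f-\Pi f\|_x^2\le10\lev(x)/N$ for every $x$.

For the bias, note that $\Pi f-f=\Pi f_2-f_2$. By~\eqref{eq:linear} and~\eqref{eq:norms}, $\|f_2\|_x\le\sqrt n\,b$ for all $x$. By Cauchy--Schwarz, $\|\Pi f_2\|_x\le\sqrt{\lev(x)}\,\|f_2\|_\nu$. Markov's inequality now shows that, for each $x$, with probability at least $3/4$,
\[
\|\hat f-f\|_x\le\Delta(x):=\sqrt{40\lev(x)/N}+\big(1+\sqrt{\lev(x)}\big)\sqrt n\,b .
\]

Repeat this step $k_0=O(\log(n|\mathcal T|/\delta))=O(\log\frac n{\epsilon\delta})$ times. With probability at least $1-\delta$, more than half of the repetitions satisfy the bound at every $x$. For each $x$, select the repetition that is the center of the smallest $\|\cdot\|_x$-ball containing more than half of the repetitions. That ball has radius at most $2\Delta(x)$ and contains a good repetition, so its center is within $3\Delta(x)$ of $f$.

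Add the selected value to $p_0(x,\cdot)$, and use the result as row $y$ on the whole interval represented by $t$. By~\eqref{eq:norms}, Lemma~\ref{lem:grid}, \eqref{eq:design} and Jensen's inequality, the all-lag error is at most
\[
\frac\epsilon2+\frac3n\sum_y\max_t\Delta(y,t)
\le\frac\epsilon2+3\sqrt{80d/N}+3\big(1+\sqrt{2d}\big)\sqrt n\,b\le\epsilon .
\]

\emph{Counting snapshots.} To obtain a starting state, take a fresh trail, or wait for time $O(\log(1/\sigma))$ on the single trail. Then take a snapshot. Given the past, each state appears with probability at least $\sigma/2$. If a probe is pending at the observed state, serve it with one more snapshot. By the Markov property, the outcomes have the required laws and are independent.

By a Chernoff bound, the probes of Step~1 can be served one at a time at an average cost of $O(1/\sigma)$ snapshots. Since $\poly(n)/\epsilon\le\epsilon^{-2}+\poly(n)^2$, this is within the stated budget. The probes of Step~3 are all drawn in advance. Their states are uniform, so with probability at least $1-\delta$ each state is requested at most $2k_0N/n$ times. By another Chernoff bound, $O(k_0N/(n\sigma))$ snapshots serve all of them. This is the first term in the theorem.
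\end{proof}

\section{Proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All instances have uniform starting probabilities. Let $K(q)$ be the two-state chain with both rates equal to $q\ge1$. Two snapshots at lag $t$ differ with probability $(1-e^{-2qt})/2$. If $q'\ge4q$, then at $t=1/(4q)$ the corresponding rows of the two transition matrices have total variation distance at least $(e^{-1/2}-e^{-2})/2>1/5$. No estimate is therefore within $1/10$ of both $K(q)$ and $K(q')$. If no output is correct for two instances, their transcripts must have total variation distance at least $1/3$.

(a) Mix $K(q_1)$ and $K(q_2)$, where $q_1\in\{1,4\}$ and $q_2\in\{\Lambda/4,\Lambda\}$, and reveal the label of each trail. Changing $q_1$ changes the law of a transition by at most $3\tau$ in total variation. Changing $q_2$ changes it by at most $e^{-\Lambda\tau/2}$. The first bound is $O(\log\Lambda/\Lambda)$ if $\tau\le2\ln\Lambda/\Lambda$, and the second is at most $1/\Lambda$ otherwise. Coupling the transitions one at a time gives $N\cdot O(\log\Lambda/\Lambda)\ge1/3$.

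(b) Let $k=\lfloor\log_4\Lambda\rfloor$, and let $P_i$ be the law of the transcript under $K(4^i)$ for $0\le i\le k$. Let $t_1,t_2,\dots$ be the at most $N$ lags between consecutive snapshots of the same trail. Their law does not depend on $i$. By coupling and telescoping,
\[
\frac k3\le\sum_{i=0}^{k-1}\TV(P_i,P_{i+1})\le\E\sum_j\sum_{i=0}^{k-1}\frac{e^{-2\cdot4^it_j}-e^{-2\cdot4^{i+1}t_j}}2\le\frac N2 .
\]

(c) Use the same $k+1$ chains. For fixed internal randomness, the algorithm has at most $2^N$ transcripts, and each output is correct for at most one chain. Hence $2^N\ge\frac23(k+1)$.

(d) Let $k=\lfloor n/4\rfloor$, and fix two disjoint sets $S_1,S_2$ of $2k$ states each. Let $\Theta$ be supported on $S_1\times S_2$ and consist of $k^2$ blocks
\[
\pm\frac\gamma n\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\gamma=C\epsilon\le\frac12 .
\]
Let $U$ be the matrix with all entries $1/n$, and let $K_\Theta=2(U-I+\Theta)$. Since $U\Theta=\Theta U=\Theta^2=0$,
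\[
e^{tK_\Theta}=e^{-2t}I+(1-e^{-2t})U+2te^{-2t}\Theta .
\]
This chain has a uniform stationary distribution and $\tmix\le1$. Since $2te^{-2t}\le1-e^{-2t}$, every row at every lag has $\chi^2$-divergence at most $\gamma^2$ from the row for $\Theta=0$. The same bound holds for the KL divergence.

By the Gilbert--Varshamov bound, there are at least $e^{k^2/8}$ sign patterns that pairwise differ in at least $k^2/4$ blocks. At $t=1/2$, the average total variation distance between the rows of two such chains is at least $k^2\gamma/(en^2)>2\epsilon$. Split the patterns into $L$ disjoint groups of size $\lfloor e^{k^2/8}/L\rfloor$, and draw $K^\ell$ uniformly from the $\ell$-th group. A correct output identifies all $L$ patterns.

Even if the labels are revealed, the chain rule bounds the KL divergence of the transcript from the transcript for $\Theta=0$ by $N\gamma^2$. Fano's inequality gives
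\[
N\gamma^2\ge\tfrac23L\big(k^2/8-\ln(2L)\big)-\ln2=\Omega(Ln^2).
\]

(e) Let states $2$ and $3$ jump to each other at rate $k\geq1$, and let both jump to state $1$ at rate $1$. State $1$ jumps at rate $1$, to state $2$ under $K$ and to state $3$ under $K'$. Both chains have $\kloc=k+1$, and they satisfy the assumptions of Corollary~\ref{cor:long} for large $k$. The recovery error between them is $1/3$.

The only nonzero row of $K-K'$ is $v=(0,1,-1)$, and $vK'=-(2k+1)v$. By Duhamel's formula,
\[
\|e^{tK}-e^{tK'}\|=\Big\|\int_0^te^{(t-u)K}(K-K')e^{uK'}du\Big\|\le\int_0^t2e^{-(2k+1)u}du\le\frac2{2k+1}
\]
for every $t$. Coupling the snapshots one at a time gives $N/(2k+1)\ge1/3$.
\end{proof}

\end{document}
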